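# Sharp Efficiency Bounds in Approximate Moment Condition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals (CIs) in GMM models whose moment conditions may fail by a local amount lying in a known convex set. Armstrong and Kolesár (2021) showed that, if this set is centrosymmetric, their 95% CI is at least 71.7% efficient under correct specification. We construct a CI that raises this guarantee to Pratt's constant, about 84.99%, and we show that no procedure can guarantee more. The result does not require centrosymmetry, and it allows arbitrary confidence sets as competitors. Its analogs hold at the 90% and 99% levels. We also find the best possible guarantee to leading order as the confidence level tends to one, and the exact worst-case efficiency of the Armstrong–Kolesár CI, which is 77.0% at the 95% level.

## 1 Introduction

The moment conditions used in applied work are seldom believed to hold exactly. A researcher who can bound their failure can still report a valid CI, at the cost of extra length. In this paper, we ask how close a single CI can come to the shortest length that validity permits.

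We use the framework of Armstrong and Kolesár (2021, henceforth AK). At the true parameter, the population moments satisfy
$$g(\theta_0)=c/\sqrt n,\qquad c\in\mathcal C,$$
where $\mathcal C$ is known, and the target is a scalar $h(\theta_0)$. AK propose a fixed-length CI. They compare it with the best valid CI tailored to the true, correctly specified distribution. Their main result, Theorem 4.1, shows that for convex and centrosymmetric $\mathcal C$, the tailored CI has at least 71.7% of the length of theirs at the 95% level.

There is a ceiling on guarantees of this kind. Even for a normal mean with no misspecification, the usual 95% CI is only about 84.99% efficient relative to a CI tailored to the true mean (Pratt, 1961). Our main result is that this ceiling is attained for every compact convex $\mathcal C$ containing zero. The analogous statements hold at the 90% and 99% levels. The competitors may be arbitrary confidence sets, an extension that AK conjecture in their Appendix C.1.

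Our CI uses the overidentifying restrictions to estimate the bias of the usual GMM estimator, and divides the error probability between the two endpoints accordingly. Each endpoint is built from at most two further estimators.

Some restriction on the level is unavoidable. With $z$ the one-sided critical value, we show that the best guarantee is $1-(1+o(1))\log z/(2z^2)$ as the level tends to one, which is eventually below Pratt's constant. We also find the exact worst-case efficiency of AK's CI at every level above 50%. It is strictly higher than their bound, which they had reported as sharp.

Our benchmark comes from Pratt (1961) and Armstrong and Kolesár (2018), and the underlying bias-variance problem from Donoho (1994) and Low (1995). The construction borrows two known ideas. Hoff and Yu (2019) let an independent statistic divide the error probability between the tails. Cai and Low (2004) and Ketz and McCloskey (2021) intersect several one-sided CIs. Kabaila and Giri (2009), Ketz and McCloskey (2021), Cox (2024), and Lin, Bickel and Ding (2026) develop nonlinear CIs for particular restrictions on nuisance parameters or biases. To our knowledge, none of this work gives a sharp guarantee over all convex sets.

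Section 2 defines the CIs, and Section 3 describes their implementation. Section 4 states the efficiency results. Proofs are in the appendices.

## 2 Misspecification-robust CIs

The data $w_1,\dots,w_n$ are i.i.d. with distribution $P$. Write $g_P(\theta)=E_Pg(w_i,\theta)$, with sample analog $\hat g(\theta)$. Let $\Gamma$ be the Jacobian of $g_P$, $\Sigma$ the variance of the moments, and $H$ the derivative of the continuously differentiable function $h$.

Throughout, $\mathcal C$ is compact and convex, $0\in\mathcal C$, and $0<\alpha<1/2$. We write $Z$ for a standard normal variable, $z_p=\Phi^{-1}(p)$, and
$$z=z_{1-\alpha},\qquad q=z_{1-\alpha/2}.$$

### 2.1 Endpoints based on one sensitivity

Let $\hat\theta$ be a $\sqrt n$-consistent estimator. Each sensitivity $k$ in $\mathcal K=\{k:k'\Gamma=-H\}$ gives a one-step estimator $\hat h_k=h(\hat\theta)+k'\hat g(\hat\theta)$, and $\sqrt n(\hat h_k-h(\theta_0))$ is asymptotically $N(k'c,k'\Sigma k)$. Let $k_{LS}$ minimize $k'\Sigma k$ over $\mathcal K$, with minimum $\sigma^2$. The corresponding estimator $\hat h_{LS}$ is asymptotically equivalent to efficient GMM. Define
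$$B(k)=\max_{c\in\mathcal C}k'c/\sigma\ge0,\qquad S(k)=\sqrt{k'\Sigma k}/\sigma\ge1,\qquad A=\sqrt{S^2-1}.$$
The statistic
$$y(k)=B(k)+\sqrt n(\hat h_{LS}-\hat h_k)/\sigma$$
estimates an upper bound on the standardized bias of $\hat h_{LS}$.

For $0<\beta\le\alpha$, let $G_\beta(x)=-\Phi^{-1}(\beta\Phi(x))$. This function is decreasing, so for given $y$ and $S$ there is a unique $x$ with
$$x-A^2G_\beta(x)=Sy.\tag{1}$$
With this $x$, put
$$\Lambda_\beta(y,S)=y+SG_\beta(x)=\frac{x+G_\beta(x)}{S}.\tag{2}$$
The lower endpoint based on $k$ is $\hat h_{LS}-\sigma\Lambda_\alpha(y(k),S(k))/\sqrt n$.

### 2.2 Combining sensitivities

For $t>0$, let
$$\omega(t)=\min_{k\in\mathcal K}\{B(k)+tS(k)\},\tag{3}$$
and let $k(t)$ be the minimizer. The function $\omega(t)-t$ is nonnegative, nondecreasing and concave, because it is a minimum of such functions. Since $S(k(t))$ is a supergradient of $\omega$ at $t$, it is nonincreasing in $t$.

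A *schedule* is a finite list $D=\{(t_j,\beta_j)\}$ with $\sum_j\beta_j=\alpha$. It yields the lower endpoint
$$\hat h_{LS}-\sigma\Lambda_D/\sqrt n,\qquad \Lambda_D=\min_j\Lambda_{\beta_j}\big(y(k(t_j)),S(k(t_j))\big).\tag{4}$$
The upper endpoint is minus the lower endpoint for $-h$, and it may use a different schedule. We write $\omega^+$ for (3) computed with $-H$ in place of $H$.

## 3 Practical implementation

Take the constants in Table 1, and set $z_1=z_{1-3\alpha/4}$ and $z_2=z_{1-\alpha/4}$. We use the two schedules
$$D_1=\{(t_0,\alpha)\},\qquad D_2=\{(t_1,3\alpha/4),\,(t_2,\alpha/4)\}.$$

**Table 1.** Constants defining the CI.

| $\alpha$ | $t_0$ | $t_1$ | $t_2$ | $v_0$ |
|---|---|---|---|---|
| 0.10 | 1.330 | 0.739 | 2.758 | 1.97 |
| 0.05 | 1.667 | 1.027 | 3.040 | 2.10 |
| 0.01 | 2.331 | 1.644 | 3.605 | 2.08 |

1. Compute $\hat\theta$ and estimates $(\hat H,\hat\Gamma,\hat\Sigma)$. Use them in place of $(H,\Gamma,\Sigma)$ in all formulas.
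2. Solve (3) at $t_0,t_1,t_2$, and compute the plug-in estimate $\hat V$ of
$$V=\min\Big\{\omega(t_0)-t_0-v_0,\ \ \omega(t_0)-\tfrac12\omega(t_1)-\tfrac12\omega(t_2)-0.015/z_2\Big\}.$$
3. Form the lower endpoint (4) with $\Lambda_{D_1}$ if $\hat V<\epsilon_n$, with $\Lambda_{D_2}$ if $\hat V>3\epsilon_n$, and with the larger of the two otherwise.
4. Repeat with $-h$ to obtain the upper endpoint.

Here $\epsilon_n\to0$ is any positive sequence with $\hat V-V=o_P(\epsilon_n)$ uniformly. Such a sequence exists under Assumption 4.1 below. If $(\hat H,\hat\Gamma,\hat\Sigma)$ is uniformly $\sqrt n$-consistent, one can take $\epsilon_n=n^{-1/4}$.

**Remark 3.1.** The CI always contains $\hat h_{LS}$. When $\mathcal C=\{0\}$, it is the usual Wald CI.

**Remark 3.2 (Length under misspecification).** Because it contains $\hat h_{LS}$, the CI can be much longer than AK's when that estimator is badly biased. This can be prevented at little cost. For centrosymmetric $\mathcal C$ and $\alpha=0.05$, Appendix A.5 gives a variant that is never more than twice as long as AK's CI and is at least 84% efficient.

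## 4 Efficiency bounds and optimality

### 4.1 Limiting experiment

In the limiting experiment, $(H,\Gamma,\Sigma)$ is known, the target is $H\theta$, and we observe
$$Y\sim N(-\Gamma\theta+c,\Sigma),\qquad c\in\mathcal C.$$
The endpoints are those of Section 2 with $n=1$ and $\hat h_k=k'Y$. Let $U(D)$ be the mean of $\Lambda_D$ when $c=0$. It does not depend on $\theta$. Define
$$I(f)=\int_0^\infty f(t)\phi(t-z)\,dt,\qquad L^*=\sigma I(\omega)+\sigma I(\omega^+),\qquad \kappa_P=\frac{(1-\alpha)z+\phi(z)}{q}.$$
Here $L^*$ is the smallest expected length attainable at a single point $(\theta^*,0)$ (Armstrong and Kolesár, 2018, Theorem 3.2), and $\kappa_P$ is Pratt's constant.

**Proposition 4.1.** *The following hold in the limiting experiment.*

*(a) For any schedule and any $c\in\mathcal C$, the lower endpoint exceeds $H\theta$ with probability at most $\alpha\Phi(b)$, where $b=k_{LS}'c/\sigma$.*

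*(b) Let $\alpha\in\{0.10,0.05,0.01\}$. Let $D=D_1$ if $V\le0$, and $D=D_2$ otherwise. Then $U(D)\le I(\omega)/\kappa_P$.*

*(c) There are schedules, depending only on $\alpha$, such that as $\alpha\to0$, uniformly in $(H,\Gamma,\Sigma,\mathcal C)$,*
$$U(D)\le\Big(1+(1+o(1))\frac{\log z}{2z^2}\Big)I(\omega).$$

Replacing $h$ by $-h$ changes the sign of $b$. By (a), the two error probabilities therefore sum to at most $\alpha\Phi(b)+\alpha\Phi(-b)=\alpha$. This lets us design the endpoints separately, which is why we do not need centrosymmetry.

### 4.2 Asymptotic efficiency bound

Let $\mathcal S_n=\{(\theta,P)\in\Theta\times\mathcal P:\sqrt n\,g_P(\theta)\in\mathcal C\}$. A jointly measurable confidence set $\mathcal I_n$ is *asymptotically valid* if
$$\liminf_n\inf_{(\theta,P)\in\mathcal S_n}P(h(\theta)\in\mathcal I_n)\ge1-\alpha.$$

**Assumption 4.1.** The triples $(H_\theta,\Gamma_{\theta,P},\Sigma_{\theta,P})$ lie in a compact set on which $H\ne0$, $\Gamma$ has full column rank, and $\Sigma$ is positive definite. Their estimates satisfy the same rank conditions. Along every sequence $(\theta,P)\in\mathcal S_n$:

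- the three estimates are consistent, and $\hat\theta-\theta=O_P(n^{-1/2})$;
- $\hat g(\hat\theta)-\hat g(\theta)=\Gamma(\hat\theta-\theta)+o_P(n^{-1/2})$ and $h(\hat\theta)-h(\theta)=H(\hat\theta-\theta)+o_P(n^{-1/2})$;
- $\Sigma^{-1/2}\sqrt n(\hat g(\theta)-g_P(\theta))$ converges in distribution to a standard normal vector.

These are AK's conditions, except that we state the central limit theorem for the whole moment vector. AK verify this version for linear IV in their Appendix E.2.

Call $(\theta^*,P_0)$ a *regular point* if $\theta^*$ is interior to $\Theta$, $g_{P_0}(\theta^*)=0$, and AK's Assumption C.1 holds. That assumption requires $\mathcal P$ to contain a family $P_u$ that is differentiable in quadratic mean at $u=0$ with score $g(w_i,\theta^*)$. The map $(u,\theta)\mapsto g_{P_u}(\theta)$ must be continuously differentiable at $(0,\theta^*)$, with derivative $(\Sigma,\Gamma)$.

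At a regular point, with $|\cdot|$ denoting Lebesgue measure, define
$$\underline\ell=\lim_{T\to\infty}\liminf_nE_{P_0}\min\{\sqrt n|\mathcal I_n|,T\},$$
and define $\overline\ell$ in the same way with $\limsup$.

Let $\kappa_{\rm opt}(\alpha)$ be the supremum of the numbers $\kappa$ with the following property. For every $\mathcal C$ and every model satisfying Assumption 4.1, some asymptotically valid confidence set has $\kappa\overline\ell\le L^*$ at all regular points.

**Theorem 4.1.** *Let $\mathcal C$ be compact and convex with $0\in\mathcal C$, and let Assumption 4.1 hold.*

*(i) Every asymptotically valid confidence set has $\underline\ell\ge L^*$ at every regular point.*

*(ii) For $\alpha\in\{0.10,0.05,0.01\}$, the CI of Section 3 is asymptotically valid, and it has $\overline\ell\le L^*/\kappa_P$ at every regular point.*

*(iii) For all $\alpha$, $\kappa_{\rm opt}\le\kappa_P$. Hence $\kappa_{\rm opt}=\kappa_P$ at these three levels, where it rounds to 80.79%, 84.99% and 90.45%.*

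*(iv) As $\alpha\to0$, $1-\kappa_{\rm opt}\sim\log z/(2z^2)$, and CIs of the form (4) attain this rate and constant.*

### 4.3 Discussion

#### 4.3.1 Fixed-length CIs

For centrosymmetric $\mathcal C$, AK's CI has asymptotic length $2\chi$, where
$$\chi=\sigma\min_{k\in\mathcal K}S(k)\operatorname{cv}(B(k)/S(k))$$
and $\operatorname{cv}(b)$ is the $1-\alpha$ quantile of $|Z+b|$. Its efficiency is $\kappa_*=L^*/(2\chi)$. Let $\psi(x)=E(Z-x)_+=\phi(x)-x\Phi(-x)$, and
$$m(s)=I(\min\{s,\cdot\})=\psi(-z)-\psi(s-z).$$
AK's universal bound is $\kappa_*\ge m(q)/q$.

**Theorem 4.2.** *Let $p_b=\operatorname{cv}'(b)$, $q_b=\operatorname{cv}(b)-bp_b$ and $s_b=q_b/p_b$. The infimum of $\kappa_*$ over all $(H,\Gamma,\Sigma)$ and all centrosymmetric $\mathcal C$ is*
$$\kappa_F=\inf_{b>0}\frac{m(s_b)}{q_b}.$$
*It satisfies $m(q)/q<\kappa_F\le m(z)/z$. For $\alpha=0.05$, $0.7700\le\kappa_F\le0.7702$.*

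Thus the 71.7% bound is not sharp. AK's example for sharpness has a kinked modulus, and intermediate slopes at the kink give shorter CIs than their calculation allows for. Theorem 4.2 also shows that a better analysis of their CI cannot get beyond 77.02%.

#### 4.3.2 Other confidence levels

As $\alpha\to0$, we have $1-\kappa_F\sim\phi(0)/z$ and $1-\kappa_P\sim\log2/z^2$. By Theorem 4.1(iv), our CIs reduce the order of the worst-case loss, but Pratt's constant is eventually unattainable. The proof of part (ii) uses the value of $\alpha$ only through finitely many numerical inequalities, collected in Appendix A.2. We do not determine the full set of levels at which $\kappa_{\rm opt}=\kappa_P$.

## Appendix A Details of calculations

### A.1 Coverage

The normal hazard $\lambda(u)=\phi(u)/\Phi(-u)$ is increasing and exceeds $u$. Also, $u/\lambda(u)=\int_0^\infty e^{-v-v^2/(2u^2)}dv$ is increasing for $u>0$. From $\Phi(-G_\beta(x))=\beta\Phi(x)$ we get $G_\beta(x)>\max\{-x,z_{1-\beta}\}$ and
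$$\int_{z_{1-\beta}}^{G_\beta(x)}\lambda(u)\,du=-\log\Phi(x).\tag{5}$$
Differentiating,
$$-G_\beta'=\frac{\lambda(-x)}{\lambda(G_\beta)}\in(0,1),\qquad G_\beta''=|G_\beta'|\,(x+G_\beta|G_\beta'|)>0.$$
For $x<0$, the last inequality follows from the monotonicity of $u/\lambda(u)$. So $G_\beta$ is convex, and $x+G_\beta(x)$ is positive and increasing. By (1) and (2), $\Lambda_\beta(y,S)$ is positive, continuous, and increasing in $y$.

*Proof of Proposition 4.1(a).* Fix $k\in\mathcal K$, and let $T=(k_{LS}'Y-H\theta)/\sigma\sim N(b,1)$. Since $k'\Sigma k_{LS}=\sigma^2$, the statistic $y=y(k)$ is normal, independent of $T$, and has variance $A^2$. Its mean is $B+b-k'c/\sigma\ge b$. As $\Lambda_\beta$ is increasing in $y$, the probability $P(T>\Lambda_\beta(y,S))$ is at most its value when this mean equals $b$. Consider that case, and put
$$\zeta=(T-y)/S,\qquad X=(A^2T+y)/S.$$
These variables are independent, with $\zeta\sim N(0,1)$ and $X\sim N(Sb,A^2)$.

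For fixed $y$, the quantity $\zeta-G_\beta(X)$ is strictly increasing in $T$. By (1) and (2), it vanishes at $T=\Lambda_\beta(y,S)$. Therefore
$$P(T>\Lambda_\beta(y,S))=P(\zeta>G_\beta(X))=\beta E\Phi(X)=\beta\Phi\Big(\frac{Sb}{\sqrt{1+A^2}}\Big)=\beta\Phi(b).$$
A union bound over the schedule completes the proof. ∎

### A.2 Numerical constants

In A.2–A.4, $\alpha$ is one of the three levels in Table 1, and $G=G_\alpha$. Define
$$\bar m=m/\kappa_P,\qquad\delta=1-\bar m(t_0)/t_0,\qquad\eta=q-t_0-\delta v_0,\qquad\Delta=q-z,\qquad r=\frac{\alpha\phi(0)}{\Delta\phi(q)},$$
$$\vartheta(S)=\frac{\log S}{S-1}+\frac{r^2(S+1)}2-rz-\frac{\log(er\Delta(S+1))+rz}{S}.$$
For the nodes $x_1>\dots>x_8$ in Table 2, let $\zeta_i=G(x_i)$ and $F_i=\Phi(0.35x_i-0.825\zeta_i)$. Put
$$J=\zeta_1-z+\sum_{i=1}^7(\zeta_{i+1}-\zeta_i)\frac{F_i+F_{i+1}}2+\frac{\psi(0.7+0.825\zeta_8)}{0.825}.$$

**Table 2.** Terms entering $J$.

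| $x_i$ | 3 | 2 | 1 | 0.5 | 0 | −0.5 | −1 | −2 |
|---|---|---|---|---|---|---|---|---|
| $\zeta_i$, $\alpha=0.10$ | 1.2823 | 1.2946 | 1.3778 | 1.4822 | 1.6449 | 1.8684 | 2.1478 | 2.837 |
| $F_i$ | .4968 | .3564 | .2157 | .1474 | .0874 | .0430 | .0169 | .0012 |
| $\zeta_i$, $\alpha=0.05$ | 1.6455 | 1.6560 | 1.7272 | 1.8175 | 1.9600 | 2.1590 | 2.4120 | 3.052 |
| $F_i$ | .3792 | .2526 | .1412 | .0927 | .0529 | .0252 | .0096 | .0006 |
| $\zeta_i$, $\alpha=0.01$ | 2.3269 | 2.3350 | 2.3905 | 2.4617 | 2.5758 | 2.7386 | 2.9505 | 3.506 |
| $F_i$ | .1922 | .1100 | .0524 | .0317 | .0168 | .0075 | .0027 | .0002 |

Table 3 specifies a weight $\pi$, and we write $\bar t=(1-\pi)t_0+\pi(t_1+t_2)/2$. Its other entries are rounded values of explicit expressions in $\Phi$, $\phi$ and $\Phi^{-1}$.

**Table 3.** Constants and inequalities.

| | $\alpha=0.10$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
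| $z,\ q$ | 1.28155, 1.64485 | 1.64485, 1.95996 | 2.32635, 2.57583 |
| $\delta,\ \eta$ | .11243, .0934 | .09810, .0870 | .08309, .0720 |
| $r,\ \vartheta(1.85)$ | 1.0647, −.3561 | 1.0831, −.8747 | 1.1059, −1.9074 |
| $J,\ \pi$ | .0975, .515 | .0546, .53 | .0159, .57 |
| (N1) $\Delta e^{.85\vartheta(1.85)}+1.85z<q+.85\bar m(t_0)$ | 2.639 < 2.648 | 3.193 < 3.238 | 4.353 < 4.393 |
| (N2) $\delta<r(\eta+t_0-z)$ | .1124 < .1510 | .0981 < .1182 | .0831 < .0848 |
| (N3) $\zeta_1+\psi(z)<t_0$ | 1.32966 < 1.330 | 1.66640 < 1.667 | 2.33024 < 2.331 |
| (N4) $1.84(J-t_0+z)<\eta$ | .090 < .093 | .060 < .087 | .021 < .072 |
| (N5) $z_1-2\phi(0)+2(t_0-z)<t_1$ | .73854 < .739 | 1.02687 < 1.027 | 1.64380 < 1.644 |
| (N6) $z_2+2\phi(0)<t_2$ | 2.75785 < 2.758 | 3.03929 < 3.040 | 3.60492 < 3.605 |
| (N7) $t_1<\bar m(t_1)$ | .739 < .7443 | 1.027 < 1.0402 | 1.644 < 1.6587 |
| (N8) $t_0-\pi(t_0-t_1)/2<\bar m(t_0)$ | 1.1778 < 1.1805 | 1.4974 < 1.5035 | 2.1352 < 2.1373 |
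| (N9) $\bar t<\bar m(t_2)$ | 1.5455 < 1.6066 | 1.8612 < 1.9164 | 2.4983 < 2.5232 |
| (N10) $\bar t+\eta+.015\pi/z_2<q$ | 1.643 < 1.645 | 1.952 < 1.960 | 2.573 < 2.576 |

At all three levels, we also have $q\Delta<1$, $r>1$, $z>1.28$, $2er\Delta>1$, $z_2>t_0$ and $v_0>1.9$.

### A.3 Expected length with one sensitivity

**Lemma A.1.** *For all $x$, $G(x)\le z+\Delta e^{-rx}$.*

*Proof.* Let $a(x)=\Delta e^{-rx}$ and $F(x)=\alpha\Phi(x)-\Phi(-z-a(x))$. We must show that $F\ge0$. The function $F$ vanishes at $0$ and at $\pm\infty$. Its derivative has the sign of
$$u(x)=\log\frac{\alpha\phi(x)}{ra\,\phi(z+a)}=\text{const}-\frac{x^2}2+rx+\frac{(z+a)^2}2.$$
Since $u''=-1+r^2(za+2a^2)$ is strictly decreasing, $u$ has at most three zeros. Moreover, $u(-\infty)=\infty$, $u(\infty)=-\infty$, $u(0)=0$, and $u'(0)=r(1-q\Delta)>0$. So the signs of $F'$ are $+,-,+,-$, with the middle change at $0$. Hence $F\ge0$. ∎

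**Lemma A.2.** *Let $B\ge0$, $S\ge1$, and $v=B+t_0(S-1)$. For $\beta\le\alpha$, let $x$ solve (1) with $y=B+AZ$, and put $\xi=G_\beta(x)-z_{1-\beta}$. Then*
$$S\,E\xi\le(t_0-z)S+\eta+\delta(v_0-v)_+.$$

*Proof.* Lowering $\beta$ raises $G_\beta$, and hence raises the root $x$. By (5), it also lowers the decreasing function $G_\beta-z_{1-\beta}$. So it lowers $\xi$, and we may take $\beta=\alpha$.

*Case $S\le1.85$.* By (1), $x=S(B+AZ)+A^2z+A^2\xi$. Apply Lemma A.1 to the first factor of $\xi=\xi^{1/S}\xi^{1-1/S}$. Since $A^2/S=(S+1)(1-1/S)$, this gives
$$\xi\le\Delta^{1/S}e^{-r(B+AZ+A^2z/S)}\big(\xi e^{-r(S+1)\xi}\big)^{1-1/S}.$$
The expression in the last parentheses is at most $1/(er(S+1))$. Taking expectations,
$$S\,E\xi\le\Delta\exp\{-rB+(S-1)\vartheta(S)\}.$$

The function $\vartheta$ is increasing. Its first term equals $\int_0^1(1+u(S-1))^{-1}du$, so it has derivative at least $-1/2$. Its second term has derivative $r^2/2>1/2$. The subtracted fraction has derivative
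$$\big[S/(S+1)-\log(er\Delta(S+1))-rz\big]/S^2<0.$$
Thus $S\,E\xi\le f(S,B):=\Delta\exp\{-rB+(S-1)\vartheta(1.85)\}$.

Let $R(S,B)=f(S,B)-(t_0-z)S$. The inequality
$$R(S,0)\le q-t_0-\delta t_0(S-1)$$
is an equality at $S=1$, and it holds at $S=1.85$ by (N1). By convexity it holds in between.

If $R(S,B)\le\eta$, we are done. Otherwise $f(S,\cdot)>\eta+t_0-z$ on $[0,B]$, so on that interval $\partial R/\partial B=-rf\le-\delta$ by (N2). Hence $R(S,B)\le q-t_0-\delta v=\eta+\delta(v_0-v)$.

*Case $S>1.85$.* Let $\rho=1/(SA)<0.35$. Since $S-A=1/(S+A)\le1/(2A)$, we have $A/S\ge1-\rho/2$. For $\zeta>z$, equation (1) and $B\ge0$ give
$$P(G(x)>\zeta)=P\big(S(B+AZ)<G^{-1}(\zeta)-A^2\zeta\big)\le\Phi\big(\rho G^{-1}(\zeta)-(1-\rho/2)\zeta\big).$$
Put $\gamma=\rho/0.35$ and $u(\zeta)=0.35G^{-1}(\zeta)-0.825\zeta$. The last argument equals $(1-\gamma)(-\zeta)+\gamma u(\zeta)$.

For $\zeta\ge\zeta_1$, we have $u(\zeta)\le1.05-0.825z<0$. Since $\Phi$ is convex on the negative axis,
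$$E\xi\le\zeta_1-z+(1-\gamma)\psi(z)+\gamma\int_{\zeta_1}^\infty\Phi(u(\zeta))\,d\zeta.$$
The function $G^{-1}$ is convex, so the integrand is convex, and the trapezoid rule bounds its integral over $[\zeta_1,\zeta_8]$. Beyond $\zeta_8$, use $G^{-1}\le-2$. With (N3), we obtain
$$E\xi\le(1-\gamma)(t_0-z)+\gamma J.$$
Finally, $S\gamma=1/(0.35A)<1.84$, so (N4) gives $S\,E\xi\le(t_0-z)S+\eta$. ∎

### A.4 Proof of Proposition 4.1(b)

The next two lemmas hold for every $\alpha$.

**Lemma A.3.** *Let $\nu$ be a finitely supported measure on $(0,\infty)$ such that $\int\min\{s,t\}\,\nu(dt)\le m(s)/\kappa_P$ at each atom $s$. Then $\int f\,d\nu\le I(f)/\kappa_P$ for every nonnegative, nondecreasing, concave $f$.*

*Proof.* Let $\tilde f$ be zero at the origin, equal to $f$ at the atoms, linear in between, and constant after the last atom. Then $\tilde f\le f$. Also, $\tilde f$ is a nonnegative combination of the functions $\min\{s,\cdot\}$ with $s$ an atom. So $\int f\,d\nu=\int\tilde f\,d\nu\le I(\tilde f)/\kappa_P\le I(f)/\kappa_P$. ∎

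**Lemma A.4.** *Let $B_j,S_j,A_j$ correspond to $k(t_j)$. For any partition $\{E_j\}$ of $\mathbb R$ into intervals,*
$$U(D)\le\sum_jE\big[\Lambda_{\beta_j}(B_j+A_jZ,S_j);\,Z\in E_j\big].$$

*Proof.* When $c=0$, $y(k(t_j))\sim N(B_j,A_j^2)$. The probability that all terms in the minimum in (4) exceed $u$ is at most the smallest of the individual probabilities. Each term is increasing in its $y$, so this bound is attained when $y(k(t_j))=B_j+A_jZ$ with a common $Z$. Integrate over $u>0$, and then bound the minimum by its $j$th term on $\{Z\in E_j\}$. ∎

Let $f(t)=\omega(t)-t$. Since $I(\omega)/\kappa_P=q+I(f)/\kappa_P$, we must show that $U(D)\le q+I(f)/\kappa_P$. By (2) and Lemma A.2,
$$U(D_1)\le\omega(t_0)+\eta+\delta(v_0-f(t_0))_+.\tag{6}$$

Suppose first that $f(t_0)\le v_0$. Then $D=D_1$, and (6) reads $U(D_1)\le q+(1-\delta)f(t_0)$. Lemma A.3, with mass $1-\delta$ at $t_0$, gives the claim.

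Now suppose that $f(t_0)>v_0$. Then (6) gives $U(D_1)\le\bar U_1:=\omega(t_0)+\eta$. To bound $U(D_2)$, apply Lemma A.4 with $E_1=(-\infty,0]$ and $E_2=(0,\infty)$. With $\xi_j$ defined as in Lemma A.2,
$$U(D_2)\le\tfrac12\sum_{j=1}^2(B_j+z_jS_j)-\phi(0)(A_1-A_2)+S_1E\xi_1+S_2E[\xi_2;Z>0].$$
By (3), $B_j+t_0(S_j-1)\ge f(t_0)>v_0$ for $j=1,2$. We bound the last three terms in turn.

- Since $S_1\ge S_2$ and $S-A$ is decreasing in $S$, we have $A_1-A_2\ge S_1-S_2$.
- By Lemma A.2, $S_1E\xi_1\le(t_0-z)S_1+\eta$.
- On $\{Z>0\}$, the root of (1) for $j=2$ is at least $S_2B_2+S_2(S_2-1)z_2\ge1.9S_2$. Use (5), the bound $\lambda(u)>u$, and the fact that $u\Phi(-u)$ decreases for $u\ge1$. This gives
$$S_2\xi_2\le\frac{S_2\Phi(-1.9S_2)}{z_2\Phi(1.9)}\le\frac{\Phi(-1.9)}{z_2\Phi(1.9)}<\frac{0.03}{z_2}.$$

With (N5) and (N6), these bounds yield
$$U(D_2)\le\bar U_2:=\tfrac12\omega(t_1)+\tfrac12\omega(t_2)+\eta+0.015/z_2.$$

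The sign of $V$ selects the smaller of $\bar U_1$ and $\bar U_2$. Let $\nu$ put mass $1-\pi$ at $t_0$, and mass $\pi/2$ at each of $t_1$ and $t_2$. By (N10),
$$U(D)\le(1-\pi)\bar U_1+\pi\bar U_2=\bar t+\eta+0.015\pi/z_2+\int f\,d\nu\le q+\int f\,d\nu.$$
Inequalities (N7)–(N9) are the hypotheses of Lemma A.3 for $\nu$. ∎

### A.5 The variant in Remark 3.2

Let $\alpha=0.05$, and let $\mathcal C$ be centrosymmetric. Multiply every $\beta_j$ by $0.0489/0.05$, and intersect the resulting CI with $\hat h_{k(3.27)}\pm\sigma\omega(3.27)/\sqrt n$. In the limiting experiment, noncoverage is at most $0.0489+2\Phi(-3.27)<0.05$. The half-length is at most $\sigma\omega(3.27)\le2\sigma\omega(z)\le2\chi$, because $3.27<2z$ and $\operatorname{cv}(b)\ge b+z$.

Since $\lambda$ is increasing, the rescaling raises each $G_{\beta_j}$ by at most $z_{0.9511}-z<0.011$. It also raises the root of (1). By (2), it therefore raises $\Lambda_{\beta_j}$ by at most $0.011S_j$. By (N7) and Lemma A.3,
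$$S_j\le\omega(t_1)/t_1\le I(\omega)/(t_1\kappa_P).$$
The expected length at $c=0$ is thus at most $(1+0.011/1.027)L^*/\kappa_P<L^*/0.84$. The argument of Appendix B.2 transfers these statements to the GMM model.

### A.6 Proof of Proposition 4.1(c)

Divide $[-\log z,\log z]$ into $\lceil2\sqrt z\log z\rceil$ equal intervals, and add the two tails. Call the cells $E_1<\dots<E_M$, and put $\pi_j=P(Z\in E_j)$ and $\mu_j=E[Z\mid Z\in E_j]$. Take
$$\beta_j=\alpha/M,\qquad Q=z_{1-\alpha/(2M)},\qquad t_j=Q+\mu_j.$$
Then $0\le Q-z\le\log(2M)/z$, since $\lambda(u)>u$. For large $z$, we have $|\mu_j|\le\log z+1$. All $S_j$, and all slopes of $\omega$ on $[z/2,\infty)$, are then at most $2\omega(z)/z$.

Note that $G_{\beta_j}(0)=Q$. Considering the sign of the root in (2) gives $\Lambda_{\beta_j}(y,S)\le\max\{Q/S,\,y+SQ\}$. Also, $Q/S=SQ-A^2Q/S\le SQ+AZ+SZ^2/(4Q)$. Hence
$$\Lambda_{\beta_j}(B+AZ,S)\le B+AZ+SQ+SZ^2/(4Q).$$
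Lemma A.4 now gives
$$U(D)\le\sum_j\pi_j\omega(Q+\mu_j)-\sum_j\pi_j(S_j-A_j)\mu_j+O(\omega(z)/z^2).$$
The second sum is nonnegative, because $S_j-A_j$ and $\mu_j$ are both nondecreasing in $j$, and $\sum_j\pi_j\mu_j=0$. Since $\omega(t)/t$ is nonincreasing,
$$\omega(Q+\mu_j)\le\Big(1+\frac{Q-z}{z+\mu_j}\Big)\omega(z+\mu_j)\le\Big(1+(1+o(1))\frac{\log z}{2z^2}\Big)\omega(z+\mu_j).$$

On a bounded cell, $\omega(z+\mu_j)-E[\omega(z+Z)\mid Z\in E_j]$ is at most the width of the cell times the drop in the slope of $\omega$ across $z+E_j$. Both the width and $\pi_j$ are at most $z^{-1/2}$, and the drops sum to at most $2\omega(z)/z$. The tails contribute at most $4\omega(z)\Phi(-\log z)$ to $\sum_j\pi_j\omega(z+\mu_j)$. So this sum is at most $I(\omega)+O(\omega(z)/z^2)$. The claim follows from $\omega(z)\le2I(\omega)$. ∎

### A.7 Proof of Theorem 4.2

Implicit differentiation gives $p_b=\tanh(b\operatorname{cv}(b))$, so $\operatorname{cv}$ is convex. As $b$ goes from $0$ to $\infty$, $q_b$ decreases from $q$ to $z$, and $s_b$ decreases from $\infty$ to $z$. The function $S\operatorname{cv}(B/S)$ is homogeneous of degree one, with nonnegative gradient $(p_b,q_b)$ at $b=B/S$.

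*Lower bound.* Let $b$ be the value of $B/S$ at a sensitivity attaining $\chi$. Since $B(\cdot)$ and $S(\cdot)$ are convex, the first-order condition gives $p_bB(k)+q_bS(k)\ge\chi/\sigma$ for all $k\in\mathcal K$. Hence
$$B(k)+tS(k)\ge\frac{\min\{t,s_b\}}{q_b}\big(p_bB(k)+q_bS(k)\big)\ge\frac{\min\{t,s_b\}}{q_b}\cdot\frac\chi\sigma.$$
Minimizing over $k$ and applying $I$ yields $\kappa_*\ge m(s_b)/q_b\ge\kappa_F$. For $b=0$, the last step follows by continuity.

*Sharpness.* Fix $b>0$. Take $H=1$, $\Gamma=(-1,0)'$ and $\Sigma$ the identity, and let $\mathcal C$ be the segment with endpoints $\pm s_b(M,1)'$. For $k=(1,-a)'$, we have $B=s_b|M-a|$ and $S=\sqrt{1+a^2}$. Therefore
$$S\operatorname{cv}(B/S)\ge p_bB+q_bS\ge q_bM.$$
The choices $a=0$ and $a=M$ give $\omega(t)\le M\min\{t,s_b\}+t$. So $\kappa_*\le m(s_b)/q_b+O(1/M)$. Let $M\to\infty$.

*Comparison.* The ratio $m(s)/s$ is strictly decreasing. Thus $m(s_b)/q_b>m(q_b)/q_b\ge m(q)/q$ for $0\le b<\infty$, and the limit at $b=\infty$ is $m(z)/z>m(q)/q$. Continuity on $[0,\infty]$ gives $m(q)/q<\kappa_F\le m(z)/z$.

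*The case $\alpha=0.05$.* Here $m(z)=1.26680$ to five decimals, so $m(z)/z<0.7702$. Convexity gives $q_b+1.5p_b\le\operatorname{cv}(1.5)<3.1449$. Consequently,
$$q_b\le\frac{3.1449\,s_b}{s_b+1.5}\le1.6449+0.477(s_b-z),$$
where the second inequality uses the tangent at $s_b=z$. Since $m(2.3)>1.511$, the concave function $m(s)$ exceeds $0.77\,[1.6449+0.477(s-z)]$ at $s=z$ and at $s=2.3$, and hence in between. For $s_b\ge2.3$, we have $m(s_b)>0.77q\ge0.77q_b$. Thus $\kappa_F\ge0.77$. ∎

## Appendix B Asymptotic coverage and efficiency

### B.1 Lower bound for confidence sets

We prove Theorem 4.1(i). Let
$$d(\tau)=\min\{\|\Sigma^{-1/2}(c-\Gamma s)\|:Hs=\tau,\ c\in\mathcal C\}.$$
By the minimax theorem,
$$\sigma\omega(t)=\max_{c\in\mathcal C,\ \|\Sigma^{-1/2}e\|\le t}\ \inf_{k\in\mathcal K}k'(c-e).$$
The inner infimum equals $-Hs$ if $c-e=\Gamma s$ for some $s$, and is $-\infty$ otherwise. Applying this to $-H$ as well, and using the convexity of $d$, we get $\{\tau:d(\tau)\le t\}=[-\sigma\omega(t),\sigma\omega^+(t)]$. Tonelli's theorem then gives
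$$L^*=\int\Phi(z-d(\tau))\,d\tau.$$

We use the following part of AK's Lemma C.1. At a regular point, let $\theta_n=\theta^*+(s+o(1))/\sqrt n$. Any sequence of tests with asymptotic level $\alpha$ over $\{P\in\mathcal P:\sqrt n\,g_P(\theta_n)=c\}$ has rejection probability at $P_0$ at most $\Phi(\|\Sigma^{-1/2}(c-\Gamma s)\|-z)+o(1)$.

Fix $\tau$, and let $(s,c)$ attain $d(\tau)$. Since $H\ne0$, the intermediate value theorem gives $u_n\to0$ such that $\theta_n=\theta^*+(s+u_nH')/\sqrt n$ satisfies $h(\theta_n)=h(\theta^*)+\tau/\sqrt n$ for large $n$. Apply the lemma to the test that rejects when $h(\theta_n)\notin\mathcal I_n$. This gives
$$\liminf_nP_0\big(h(\theta^*)+\tau/\sqrt n\in\mathcal I_n\big)\ge\Phi(z-d(\tau)).$$
The integral of this probability over $|\tau|\le T/2$ is at most $E_{P_0}\min\{\sqrt n|\mathcal I_n|,T\}$. Apply Fatou's lemma, and let $T\to\infty$. ∎

### B.2 Achieving the bound

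We prove Theorem 4.1(ii), and the attainability part of (iv).

No two points of $\mathcal K$ are proportional, so the objective in (3) is strictly convex. It is also coercive, locally uniformly in $(H,\Gamma,\Sigma)$. Write $k=k_{LS}+\Pi u$, where $\Pi$ projects onto the null space of $\Gamma'$. Locally, (3) is then a minimum over a fixed compact set of values of $u$, and its objective is uniformly Lipschitz in $(H,\Gamma,\Sigma)$. Thus $k(t)$ is continuous in $(H,\Gamma,\Sigma)$, and $\omega(t)$ and $V$ are locally Lipschitz. This justifies the statements about $\epsilon_n$ in Section 3.

Take any sequence $(\theta_n,P_n)\in\mathcal S_n$, and any subsequence. Pass to a further subsequence along which $(H,\Gamma,\Sigma)$ converges and $\sqrt n\,g_{P_n}(\theta_n)\to c\in\mathcal C$. For each endpoint, we may also assume that the true value $V_n$ satisfies either $V_n\le2\epsilon_n$ for all $n$, or $V_n>2\epsilon_n$ for all $n$. With probability tending to one, Step 3 uses a value at least $\Lambda_{D_1}$ in the first case, and at least $\Lambda_{D_2}$ in the second. It therefore suffices to prove coverage for fixed schedules.

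By Assumption 4.1 and the identity $\hat k'\hat\Gamma=-\hat H$, each estimated sensitivity satisfies
$$\sqrt n(\hat h_{\hat k}-h(\theta_n))=\hat k'\sqrt n\,\hat g(\theta_n)+o_P(1).$$
These statistics converge jointly to the $k'Y$, with $Y\sim N(c,\Sigma)$. By continuity, the centered and scaled endpoints converge in distribution to those of the limiting experiment. The limits have no atoms, because $k_{LS}'Y$ is independent of the statistics $y(k)$. By Proposition 4.1(a), the limiting noncoverage probability is at most $\alpha\Phi(b)+\alpha\Phi(-b)=\alpha$.

At a regular point, $V$ is fixed. With probability tending to one, Step 3 uses $D_1$ if $V\le0$, and $D_2$ if $V>0$. By bounded and then monotone convergence, $\overline\ell$ equals the expected length in the limiting experiment. Proposition 4.1(b), applied to both endpoints, gives $\overline\ell\le L^*/\kappa_P$.

The same argument with the fixed schedules of Proposition 4.1(c) gives $1-\kappa_{\rm opt}\le(1+o(1))\log z/(2z^2)$. ∎

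### B.3 Sharpness

Consider the model in which $w_i$ is bivariate normal with unrestricted mean and identity variance, $g(w_i,\theta)=w_i-(\theta,0)'$, and $h(\theta)=\theta\in\mathbb R$. Assumption 4.1 holds, and $\sigma=1$. Every $\theta^*$, paired with the distribution with mean $(\theta^*,0)'$, is a regular point, and $L^*$ does not depend on $\theta^*$. Let $Z_1,Z_2$ be independent standard normal variables.

**Lemma B.1.** *Suppose that an asymptotically valid set has $\overline\ell\le L$ at every $\theta^*$. Then there is a function $a:\mathbb R^2\to[0,1]$ such that*
$$Ea(c_1+Z_1,c_2+Z_2)\ge1-\alpha\ \text{ for all }c\in\mathcal C,\qquad\int\bar a(t)\,dt\le L,$$
*where $\bar a(t)=Ea(t,Z_2)$.*

*Proof.* By sufficiency, $p_n(\theta,t,x)=P(\theta\in\mathcal I_n\mid\sqrt n\,\bar w=(t,x)')$ does not depend on $P$. Put
$$a_n(t,x)=\int_0^1p_n(\theta,\sqrt n\theta+t,x)\,d\theta,$$
and let $a$ be a weak-star subsequential limit. Uniform coverage gives the first claim.

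For the second claim, start from
$$E_{P_0}\min\{\sqrt n|\mathcal I_n|,2T\}\ge\int_{-T}^TP_0(\theta^*-\tau/\sqrt n\in\mathcal I_n)\,d\tau,$$
and integrate over $\theta^*\in[0,1]$. The right side becomes $\int_{-T}^TEa_n(\tau+Z_1,Z_2)\,d\tau+o(1)$. By the reverse Fatou lemma, the limit superior of the left side is at most $L$. Let $n\to\infty$ along the subsequence, and then let $T\to\infty$. ∎

*Proof of Theorem 4.1(iii).* Take $\mathcal C=\{0\}$, so that $L^*=2q\kappa_P$. Lemma B.1 gives $\int\bar a\,\phi\ge1-\alpha$. By the Neyman–Pearson lemma, $L\ge\int\bar a\ge2q$. ∎

*Proof of the converse in Theorem 4.1(iv).* Fix $\varepsilon>0$, and for large $z$ put
$$\rho=\sqrt z\log z,\qquad K=z/\rho,\qquad\mu=\sqrt{z^2-\rho^2},\qquad b=(1+\varepsilon)Kz.$$
Then $\frac12\log^2z\le z-\mu\le\log^2z$. Let $\mathcal C$ be the segment with endpoints $\pm(b,\mu)'$. For $|x|\le\log z$, define
$$R_0(x)=\sqrt{\rho^2+2zx+x^2},\qquad R_1(x)=\sqrt{\rho^2+2\mu x+2\log K}.$$
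Both equal $\rho\,[1+O((1+|x|)/\log^2z)]$. Write $E'$ for expectation restricted to $\{|Z|\le\log z\}$.

We first bound $L^*$. For $|x|\le\log z$, take $k=(1,-\mu/R_0(x))'$ in (3). For large $z$ we have $\mu^2/R_0(x)\le b$, and so $\omega(z+x)\le b+R_0(x)$. For other arguments, use $\omega(t)\le b+t$. This gives
$$L^*\le2b+2E'R_0(Z)+o(z^{-2}).\tag{7}$$

Next, let $a$ be as in Lemma B.1. Each point $(\tau,0)$ with $|\tau|\le b$ is within distance $\mu$ of $\mathcal C$. The Neyman–Pearson lemma therefore gives $E[1-\bar a(\tau+Z)]\le\Phi(\mu-z)$. Integrate over $|\tau|\le b$, and note that $\int_{-b}^b\phi(t-\tau)\,d\tau\ge1/3$ for $|t|\le b$. We obtain
$$\int_{-b}^b(1-\bar a)\le6b\,\Phi(\mu-z)=o(z^{-2}).$$

Now consider the set $\{(t,x):|x|\le\log z,\ b<t<b+R_1(x)\}$. On it, the density of $(b+Z_1,\mu+Z_2)$ with respect to $\phi(x)\,dx\,dt$ is
$$\phi(t-b)e^{\mu x-\mu^2/2}\ge\phi(z)/K.$$
By coverage at $(b,\mu)'$, the integral of $(1-a)\phi(x)$ over this set is at most $\alpha K/\phi(z)\le1/\rho$. Hence $\int_b^\infty\bar a\ge E'R_1(Z)-1/\rho$. The same bound holds on $(-\infty,-b)$, by coverage at $-(b,\mu)'$. Combining these bounds with (7),
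$$L-L^*\ge2E'[R_1(Z)-R_0(Z)]-2/\rho-o(z^{-2}).$$

Finally, $E'Z=0$ and $z-\mu\le\log^2z$, so
$$E'[R_1-R_0]=E'\,\frac{2\log K-2(z-\mu)Z-Z^2}{R_1+R_0}=\frac{\log K+O(1)}\rho.$$
By (7), $L^*\le2(1+\varepsilon+o(1))z^2/\rho$. Since $\log K\sim\frac12\log z$,
$$\frac L{L^*}\ge1+\frac{1+o(1)}{1+\varepsilon}\cdot\frac{\log z}{2z^2}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
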